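\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Observability under Sparsity Constraints without Rotational Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the initial state of an $n$-dimensional linear system is
$K$-sparse. Dai and Y\"uksel showed that $\ell_1$-minimization recovers it
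once the observation matrix has rank of order $K\log(en/K)$, provided that the
system matrices are random and rotationally invariant. We obtain this optimal
order without rotational invariance. The state transition matrix may have
independent subgaussian entries with smooth densities, and the sensor may be
any fixed matrix of full rank, for instance one that reads a single coordinate.
The result covers every sparsity level and tolerates the loss of any fixed
fraction of the later observations. We also prove a rank criterion for
arbitrary observation times that contains the rotationally invariant case. It
shows that, after a Gaussian perturbation of size $\sigma$, order
$\sigma^{-1}\sqrt{nK}$ outputs suffice for every system of norm at most one.
\end{abstract}

\section{Introduction}

Determining an arbitrary initial state of a linear system of dimension $n$
takes at least $n$ scalar outputs. If only $K$ components of the state are
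excited, one hopes to manage with far fewer, and to collect them over time
from a small number of sensors that are installed once.

Dai and Y\"uksel \cite[Theorem 12]{DY} proved a result of this kind. If the
state transition matrix $A$ and the sensor matrix $C$ are independent, and each
has a left and right rotationally invariant law, then an observation matrix of
rank of order $K\log(en/K)$ suffices for $\ell_1$-minimization. Invariance
makes the row space of the observation matrix uniformly distributed, and this
reduces the question to ordinary compressive sensing. However, a matrix with
independent identically distributed (i.i.d.) entries is invariant only if it is
Gaussian. For other entries the reduction is lost, and the rows $CA^t$ are
dependent polynomials of high degree in the same random variables.

In this paper we remove the invariance assumption. Theorem \ref{thm:general}
extends the rank criterion of \cite{DY} to laws that change in a controlled way
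under small plane rotations. Theorem \ref{thm:iid}, the main result, shows that
order $K\log(en/K)$ outputs suffice when $A$ has independent subgaussian
entries with smooth densities, even for a single deterministic sensor.

Section \ref{sec:problem} sets up the problem and reviews earlier work, and
Section \ref{sec:prelim} lists the known results that we use. Nearly isotropic
systems are treated in Section \ref{sec:near} and systems with independent
entries in Section \ref{sec:iid}. The longer proofs are collected in Section
\ref{sec:proofs}. Section \ref{sec:end} describes what remains open.

\section{Problem Formulation}\label{sec:problem}

The system is $x_{t+1}=Ax_t$, $y_t=Cx_t$, with $A\in\R^{n\times n}$,
$C\in\R^{d\times n}$ and $d\le n$. We write $Z=(A,C)$ and identify this pair
with the $(n+d)\times n$ matrix obtained by placing $A$ above $C$. The receiver
knows $Z$ and sees $y_t$ at integer times $0\le t_1<\dots<t_m$. The times are
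fixed; random times independent of $Z$ are covered by conditioning. The $md$
scalar outputs form the vector $y=Ox_0$, where
\[
O=\left[(CA^{t_1})^T,\dots,(CA^{t_m})^T\right]^T .
\]
Let $\cR\subset\R^n$ be the row space of $O$. Fix an orthogonal matrix
$B=[b_1,\dots,b_n]$ and write $x_0=Bs$. The receiver returns $\hat x_0=B\hat s$,
where $\hat s$ solves
\begin{equation}
\min\|z\|_1\quad\text{subject to}\quad OBz=y.\label{eq:lp}
\end{equation}

\begin{defn}
Let $1\le K\le n$. The system is \emph{$K$-observable} (under $B$) if
$\|z\|_1>4\sqrt K\|z\|_2$ for every $z\ne0$ with $OBz=0$.
\end{defn}

As recalled in Lemma \ref{lem:recovery}, this property makes (\ref{eq:lp})
exact for all $K$-sparse $s$ at once. We put
\[
\Lambda=K\log(en/K),\qquad\text{so that}\qquad \log(en)\le\Lambda\le2\sqrt{nK}.
\]
For $K\ge2$, any matrix for which $\ell_1$-minimization recovers all $K$-sparse
vectors has at least a constant times $\Lambda$ rows \cite{FPRU}. Thus $\Lambda$
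is the best possible order for $md$.

The closest earlier result is that of \cite{DY}. A second line of work
\cite{WSV,SWV,JM18,JM19} takes $A$ deterministic and proves restricted isometry
bounds from the randomness of the sensors. For example, order $\Lambda$ outputs
suffice for orthogonal $A$ if a new Gaussian sensor matrix is drawn at every
time \cite{SWV}. When $C$ is held fixed, a bound valid for all orthogonal $A$
needs order $\Lambda$ sensors, as $A=I$ shows. If $A$ is the cyclic shift and
$C$ is a random row, then $O$ is a partial random circulant matrix. This case is
treated in \cite{KMR} with extra logarithmic factors, and in \cite{MRW} at the
optimal order for random times and $K\lesssim\sqrt{n/\log n}$. Randomly perturbed
measurement matrices without dynamics are studied in \cite{AHT}. We know of no
earlier bound of order $\Lambda$ for one fixed sensor and a non-Gaussian $A$
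with independent entries.

\section{Preliminaries and Compressive Sensing}\label{sec:prelim}

The letter $c$ denotes positive absolute constants that may change from line to
line. We write $\|\cdot\|$ for the operator norm and $P_E$ for the orthogonal
projector onto a subspace $E$. Spaces of matrices carry the Frobenius inner
product. The first lemma is standard.

\begin{lem}\label{lem:recovery}
If the system is $K$-observable, then $\|\hat x_0-x_0\|_2\le\sigma_K(s)/\sqrt K$
for every $x_0=Bs$, where $\sigma_K(s)$ is the $\ell_1$-distance from $s$ to the
$K$-sparse vectors.
\end{lem}
\begin{IEEEproof}
Let $z=\hat s-s$ and let $J$ index the $K$ entries of $s$ of largest modulus.
From $\|\hat s\|_1\le\|s\|_1$ we get $\|z\|_1\le2\|z_J\|_1+2\sigma_K(s)$. Also
$\|z_J\|_1\le\sqrt K\|z\|_2\le\|z\|_1/4$. Hence
$4\sqrt K\|z\|_2\le\|z\|_1\le4\sigma_K(s)$.
\end{IEEEproof}

A random vector $X$ is \emph{$\rho$-subgaussian} if
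$\Ex e^{\langle X,u\rangle}\le e^{\rho^2\|u\|_2^2/2}$ for all $u$; in particular
it is centered. The Gaussian width of a bounded set $\mathcal Y$ is
$w(\mathcal Y)=\Ex\sup_{y\in\mathcal Y}\langle g,y\rangle$, where $g$ is a
standard Gaussian vector. We use the following facts.
\begin{itemize}
\item[(F1)] If $X$ is $\rho$-subgaussian and $\dim E=k$, then
$\Ex\exp(\|P_EX\|_2^2/(4\rho^2))\le2^{k/2}$. (Take $u=P_Eg/(\sqrt2\rho)$ and
average over $g$.) Hence $\Pr(\|P_EX\|_2^2>16\rho^2N)\le e^{-3N}$ if $k\le2N$.
\item[(F2)] Let $X$ have $n$ columns and at most $2n$ rows. If $u^TXv$ is
$\rho$-subgaussian for all unit vectors $u,v$, then $\|X\|\le c\rho\sqrt n$ with
probability at least $1-e^{-n}$. This is the usual net argument
\cite[Section 4.4]{V}.
\item[(F3)] (Sudakov \cite[Section 7.4]{V}.) For $h>0$, a bounded set
$\mathcal Y$ is covered by at most $e^h$ balls of radius
$c\,w(\mathcal Y)/\sqrt h$ centered in $\mathcal Y$.
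\item[(F4)] (Negative association \cite{JP}.) Let $y\in\R^n$ and let $\pi$ be a
uniform random permutation. If the functions $f_i\ge0$ are all nondecreasing or
all nonincreasing, then
$\Ex\prod_if_i(y_{\pi(i)})\le\prod_i\Ex f_i(y_{\pi(i)})$.
\item[(F5)] (\cite[Theorem 1.2]{BL}.) Let $A$ be symmetric, with i.i.d.
subgaussian entries of positive variance on and above the diagonal, and with
orthonormal eigenvectors $u_1,\dots,u_n$. For every $D>0$ there is $c_D$,
depending on $D$ and the entry law, such that
$\Pr(\max_j\langle u_j,b\rangle^2>c_Dn^{-1}\log n)\le c_Dn^{-D}$ for every unit
vector $b$.
\end{itemize}

\begin{defn}
A probability density $f$ on a Euclidean space is \emph{$L$-smooth} if
$f=e^{-V}$ with $V$ twice continuously differentiable and $\nabla^2V\preceq LI$.
\end{defn}

No convexity of $V$ is required. For \emph{any} random vector $X$ independent of
$g$, the density $f$ of $X+\sigma g$ is $\sigma^{-2}$-smooth, because
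$\log f(y)+\|y\|_2^2/(2\sigma^2)$ is convex. Products of $L$-smooth densities
are $L$-smooth, and so are their normalized restrictions to affine subspaces.
Taylor's formula gives
\begin{equation}
f(y+\Delta)\ge f(y)\exp\left(-\langle\nabla V(y),\Delta\rangle-L\|\Delta\|_2^2/2\right).
\label{eq:taylor}
\end{equation}
Let $X\in\R^\ell$ have density $f$. Integrating (\ref{eq:taylor}) in $\Delta$,
and separately in $y$, shows that
\begin{equation}
f\le(L/2\pi)^{\ell/2},\qquad \nabla V(X)\text{ is }\sqrt L\text{-subgaussian}.
\label{eq:smooth}
\end{equation}

When $A$ has a density, the rank of $O$ is determined by the number of outputs.

\begin{lem}\label{lem:rank}
Let $C$ be fixed of rank $d$, and let $A$ have a density on $\R^{n\times n}$ or
on the symmetric matrices. Then $\rank O=\min(md,n)$ almost surely.
\end{lem}
\begin{IEEEproof}
The minors of $O$ are polynomials in $A$, so one symmetric example suffices. The
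rank depends on $C$ only through its row space, and an orthogonal change of
coordinates takes that space to any other of dimension $d$. We may therefore
choose $C$ as well. Split the coordinates into $d$ blocks whose sizes $n_j$
differ by at most one, and let the rows of $C$ be their indicators. Let $A$ be
diagonal with distinct positive entries $\lambda_i$. By Descartes' rule of
signs, all square submatrices of $(\lambda_i^{t_l})_{l,i}$ are nonsingular. The
rank is thus $\sum_j\min(m,n_j)=\min(md,n)$.
\end{IEEEproof}

\section{The Nearly Isotropic Model}\label{sec:near}

\subsection{Near Isotropy of Random Matrices}

An orthogonal matrix $R$ acts on systems by $R\cdot Z=(RAR^T,CR^T)$. This
replaces $O$ by $OR^T$ and $\cR$ by $R\cR$. For a subspace $F\subset\R^n$, let
$G_F$ be the group of orthogonal matrices that fix every vector of $F^\perp$.
We shall take $F=\R^n$ for a random sensor and $F=\ker C$ for a fixed one. A
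\emph{plane rotation} rotates a two-dimensional subspace and fixes its
orthogonal complement.

\begin{defn}\label{def:near}
The random system $Z$ is \emph{$(\kappa,\delta)$-isotropic on $F$}, where
$\kappa\ge0$, if its law has a density $f$ with respect to some $\sigma$-finite
$G_F$-invariant measure $\nu$, and there is a Borel set $\Omega$ with
$\Pr(Z\in\Omega)\ge1-\delta$ such that
\begin{equation}
f(R\cdot Z')\,f(R^T\cdot Z')\ge e^{-2\kappa nt^2}f(Z')^2\label{eq:near}
\end{equation}
for all $Z'\in\Omega$ and all plane rotations $R\in G_F$ of angle $t\in[0,1/2]$.
\end{defn}

An invariant law is $(0,0)$-isotropic: take $\nu$ to be the law itself and
$f=1$. Pairing a rotation with its inverse, so that first-order terms cancel, is
an idea from Pfister's proof \cite{Pf} of the Mermin--Wagner theorem. It makes
(\ref{eq:near}) a consequence of smoothness.

\begin{lem}\label{lem:near}
Assume one of the following.
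\begin{itemize}
\item[(i)] $X=Z$ has an $L$-smooth density on $\R^{(n+d)\times n}$, and $F=\R^n$.
\item[(ii)] $X=A$ has an $L$-smooth density on $\R^{n\times n}$ or on the
symmetric matrices. The matrix $C$ is independent of $A$, and $CR^T$ has the law
of $C$ for all $R\in G_F$.
\end{itemize}
Then, for every $M>0$, the system is $(\kappa,\delta)$-isotropic on $F$ with
$\kappa=c(1+LM^2/n)$ and $\delta=\Pr(\|X\|>M)+e^{-n}$.
\end{lem}
\begin{IEEEproof}
See Section \ref{pf:near}.
\end{IEEEproof}

Case (ii) includes every deterministic $C$, with $F=\ker C$.

The \emph{coherence} of a subspace $E$ of dimension $k\ge1$ is
\[
\mu_B(E)=\frac nk\max_i\|P_Eb_i\|_2^2\in[1,n/k].
\]
Symmetries of the law of $Z$ give one way to bound it.

\begin{lem}\label{lem:sym}
Let $R$ be a random orthogonal matrix, possibly dependent on $Z$, such that
$R\cdot Z$ has the law of $Z$. Suppose that, for $Z$ outside a set of
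probability $\delta'$, each $R^Tb_i$ is $\sqrt{\beta/n}$-subgaussian
conditionally on $Z$. Then for $r\ge\log(en)$,
\[
\Pr\left(\rank O\ge r,\ \mu_B(\cR)>16\beta\right)\le\delta'+e^{-2r}.
\]
\end{lem}
\begin{IEEEproof}
The space $R\cR$ has the law of $\cR$, and
$\|P_{R\cR}b_i\|_2=\|P_{\cR}R^Tb_i\|_2$. Condition on $Z$, apply (F1) with
$N=\rank O$, and sum over $i$.
\end{IEEEproof}

\subsection{Results for Nearly Isotropic Models}

Throughout this subsection the observation times and the basis $B$ are arbitrary.

\begin{thm}\label{thm:general}
Let $Z$ be $(\kappa,\delta)$-isotropic on $\R^n$, let $\mu\ge1$, and let
\begin{equation}
r\ge c\min\left\{(1+\kappa)\,\mu\,K\log\frac{en}K,\ \sqrt{(1+\kappa)\,nK}\right\}.
\label{eq:r}
\end{equation}
Then
\[
\Pr\left(\rank O\ge r,\ \mu_B(\cR)\le\mu,\text{ and the system is not $K$-observable}\right)\le\delta+e^{-r}.
\]
\end{thm}
\begin{IEEEproof}
See Section \ref{pf:general}.
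\end{IEEEproof}

The receiver can compute the rank and the coherence in polynomial time. The
coherence condition is void for $\mu=n$, so the second bound in (\ref{eq:r})
involves the rank alone. The theorem of \cite{DY} is contained in the case
$\kappa=0$.

\begin{cor}\label{cor:inv}
Suppose that $R\cdot Z$ has the law of $Z$ for every orthogonal $R$, and let
$r\ge c\Lambda$. The probability that $\rank O\ge r$ and the system is not
$K$-observable is at most $2e^{-r}$.
\end{cor}
\begin{IEEEproof}
A uniform unit vector is $n^{-1/2}$-subgaussian. Apply Lemma \ref{lem:sym} with
an independent Haar matrix $R$ and $\beta=1$, and then Theorem \ref{thm:general}
with $\mu=16$.
\end{IEEEproof}

\begin{rem}
In \cite{DY} the failure probability is given as $e^{-cn}$. This cannot hold
when $r\log r=o(n)$. Let $B=I$ and let $O=C$ be an $r\times n$ Gaussian matrix.
Its first $r+1$ columns have a null vector $z$ with uniform direction. With
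probability at least $(c/r)^r$ we have $|z_1|>\sum_{j>1}|z_j|$, and then
(\ref{eq:lp}) fails for $x_0=e_1$.
\end{rem}

Theorem \ref{thm:general} also applies to a perturbation of an arbitrary
deterministic system.

\begin{cor}\label{cor:pert}
Let $Z=Z_0+\sigma n^{-1/2}G$, where $Z_0$ is fixed with $\|Z_0\|\le1$, $G$ is a
standard Gaussian matrix and $0<\sigma\le1$. If $md\ge c\sigma^{-1}\sqrt{nK}$,
then the system is $K$-observable with probability at least $1-3e^{-md}$.
\end{cor}
\begin{IEEEproof}
By Lemma \ref{lem:rank} we may assume that $\rank O=md<n$. By (F2), Lemma
\ref{lem:near} applies with $L=n/\sigma^2$ and $M=c$, and gives
$\kappa\le c\sigma^{-2}$ and $\delta\le2e^{-n}$. Use Theorem \ref{thm:general}
with $r=md$ and $\mu=n$.
\end{IEEEproof}

\begin{rem}\label{rem:sharp}
An elementary example shows that this order cannot be lowered in general. Take
$m=1$, $t_1=0$, $B=I$, $d\le n/100$, $K\le n/2$ and $Z_0=(0,[I_d\ \ 0])$. Let
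$x_0$ be the indicator of the last $K$ coordinates. With probability at least
$1-2e^{-d/2}$, the first $d$ columns of $C$ have smallest singular value at
least $0.7$, and $\|Cx_0\|_2\le2\sigma\sqrt{dK/n}$. Some $z$ supported on the
first $d$ coordinates then satisfies $Cz=Cx_0$ and
$\|z\|_1\le3\sigma d\sqrt{K/n}$. This is less than $\|x_0\|_1$ if
$d<\sqrt{nK}/(3\sigma)$. In particular, the factor $\mu$ cannot be deleted from
(\ref{eq:r}).
\end{rem}

\section{The Model with Independent Entries}\label{sec:iid}

By Remark \ref{rem:sharp}, near isotropy alone does not give the order
$\Lambda$. Independence of the centered columns of $A$ supplies what is missing.

\begin{thm}\label{thm:iid}
Let $m\ge3$ and $t_m+1\le\theta m$. Assume one of the following.
\begin{itemize}
\item[(a)] (Any sensor.) The columns of $A$ are independent and
$\rho$-subgaussian, with $L$-smooth densities. The matrix $C$ is any fixed
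matrix of rank $d$, and $t_1=0$, $B=I$.
\item[(b)] (Any basis.) The entries of $A$ and $C$ are i.i.d. and
$\rho$-subgaussian, with an $L$-smooth density. The basis $B$ is arbitrary.
\end{itemize}
There are $c_1,c_2>0$, depending only on $L\rho^2$ and $\theta$, such that if
\[
md\ge c_1K\log\frac{en}K,
\]
then the system is $K$-observable with probability at least $1-e^{-c_2md}$.
\end{thm}

For example, take $C=e_1^T$ and $\theta=1$. Then order $\Lambda$ successive
values of one coordinate determine every $K$-sparse initial state through
(\ref{eq:lp}). Larger $\theta$ allows for lost observations, in any pattern that
does not depend on $Z$.

The proof depends on a lemma about Krylov spaces. Let $\cK_t$ be the span of the
rows of $C,CA,\dots,CA^{t-1}$, regarded as column vectors. Thus
$\cK_{t+1}=\cK_1+A^T\cK_t$.

\begin{lem}\label{lem:krylov}
Let $A$ and $C$ be as in Theorem \ref{thm:iid}(a), with $\rho=1$. Suppose that
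$Td\le n/2$ and $N=(T-1)d\ge\log(en)$, and let $\Pi$ be the projector onto
$\cK_{T-1}$. For every $\eta\in(0,1)$ there is $\alpha=\alpha(L,\eta)>0$ such
that, with probability at least $1-2e^{-N}$,
\begin{itemize}
\item[(i)] $\|\Pi Ae_i\|_2^2\le16N$ for all $i$, and
\item[(ii)] at least $(1-\eta)N$ eigenvalues of $A^T\Pi A$ are at least
$\alpha n$.
\end{itemize}
\end{lem}

Lemma \ref{lem:krylov} is proved in Section \ref{pf:krylov} and Theorem
\ref{thm:iid} in Section \ref{pf:iid}. In two further cases no condition on the
observation times is needed.

\begin{cor}\label{cor:times}
Fix a subgaussian law on $\R$ with an $L$-smooth density, and let the
observation times be arbitrary.
\begin{itemize}
\item[(a)] Suppose that the law is symmetric about zero and that the entries of
$A$ and $C$ are i.i.d. with this law. Put $\beta=n\max_{i,j}B_{ij}^2$. If
$md\ge c_1\beta\Lambda$, then the system is $K$-observable with probability at
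least $1-4e^{-md}$.
\item[(b)] Suppose that $A$ is a symmetric matrix whose entries on and above the
diagonal are i.i.d. with this law. Let $C$ be independent of $A$, of rank $d$
and right rotationally invariant. Let $B$ and $D>0$ be arbitrary. If
$md\ge c_1\Lambda\log(en)$, then the system is $K$-observable with probability
at least $1-c_1n^{-D}$.
\end{itemize}
The constant $c_1$ depends only on the law, and on $D$ in (b).
\end{cor}
\begin{IEEEproof}
See Section \ref{pf:times}.
\end{IEEEproof}

For Hadamard and discrete cosine bases $\beta\le2$, so part (a) has the optimal
order.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:near}}\label{pf:near}

Let $\nu$ be Lebesgue measure in case (i), and the product of Lebesgue measure
with the law of $C$ in case (ii). It is $G_F$-invariant, and the density of $Z$
is the density $e^{-V}$ of $X$. Put
$\Omega=\{\|X\|\le M,\ \|\nabla V(X)\|\le c\sqrt{Ln}\}$. By (\ref{eq:smooth})
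and (F2), $\Pr(Z\notin\Omega)\le\delta$.

Write a plane rotation of angle $t$ as $R=I+D+S$, with $D$ symmetric and $S$
antisymmetric. Both have rank at most two, $\|D\|\le t^2/2$, $\|S\|\le t$ and
$\|I+D\|\le1$. The rotation acts on $X$ by $X\mapsto\tilde RXR^T$, where
$\tilde R=\mathrm{diag}(R,I_d)$ in case (i) and $\tilde R=R$ in case (ii).
Decompose $\tilde R=I+\tilde D+\tilde S$ in the same way, and let
\[
\Delta_+=\tilde RXR^T-X,\qquad\Delta_-=\tilde R^TXR-X .
\]
On $\Omega$ we have $\|\Delta_\pm\|_{\mathrm F}\le2\sqrt2\,tM$, since
$\|R-I\|_{\mathrm F}\le\sqrt2\,t$. The terms of first order in $t$ cancel in the
sum:
\[
\Delta_++\Delta_-=2\tilde DX(I+D)+2XD-2\tilde SXS .
\]
This matrix has nuclear norm at most $8t^2M$. By (\ref{eq:taylor}),
\[
V(X+\Delta_+)+V(X+\Delta_-)-2V(X)\le8t^2M\cdot c\sqrt{Ln}+8Lt^2M^2\le2\kappa nt^2
\]
for $\kappa=c(1+LM^2/n)$. This is (\ref{eq:near}).\hfill$\diamond$

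\subsection{A Small-Ball Estimate}

Let $Z$ be $(\kappa,\delta)$-isotropic on $F$. A Borel map $Z\mapsto E=E(Z)$ to
subspaces is called \emph{admissible} if $E\subset\cR\cap F$ and
$E(R\cdot Z)=RE(Z)$ for all $R\in G_F$. Put
\[
\varphi_k=\frac12\sqrt{\frac k{(1+\kappa)n}} .
\]
The next lemma takes the place of the uniform distribution of $\cR$.

\begin{lem}\label{lem:ball}
Let $E$ be admissible, $1\le k\le n$ and $0<\epsilon\le1/2$. Fix a unit vector
$x\in F$ and a compact subset $\cS$ of the ball $\{\|y\|_2\le\epsilon\}$. The
probability that all of the following hold is at most $(30\epsilon)^k$:
\begin{itemize}
\item $Z\in\Omega$ and $\dim E=k$;
\item $P_E\cS$ is covered by at most $e^k$ balls of radius $\epsilon\varphi_k$;
\item $P_Ex\in P_E\cS$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
If $E=F$ then $\|P_Ex\|_2=1>\epsilon$, so we may assume that $k<\dim F$. Write
$\varphi=\varphi_k\le1/2$. Fix $Z_0$ such that $E_0=E(Z_0)$ has dimension $k$.
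Let $\mathcal B$ be the set of $U\in G_F$ for which $U\cdot Z_0$ lies in the
event. We shall prove that, for the Haar probability measure $dU$,
\begin{equation}
\int_{\mathcal B}f(U\cdot Z_0)\,dU\le(30\epsilon)^k\int_{G_F}f(U\cdot Z_0)\,dU .
\label{eq:orbit}
\end{equation}
Integrating (\ref{eq:orbit}) over $Z_0$ against the invariant measure $\nu$
gives the lemma.

Put $P=P_{E_0}$ and $p(U)=U^Tx$. The projector onto $E(U\cdot Z_0)$ is $UPU^T$.
Hence, for $U\in\mathcal B$,
\begin{equation}
Pp(U)\in PU^T\cS,\quad\text{and }PU^T\cS\text{ is covered by at most }e^k
\text{ balls of radius }\epsilon\varphi.\label{eq:bad}
\end{equation}
In particular $\|Pp(U)\|_2\le\epsilon$.

\emph{Step 1: a measure-preserving involution.}
For a unit vector $\omega\in F\cap E_0^\perp$, let $H_\omega$ be the
$k$-dimensional hemisphere of unit vectors $q\in E_0\oplus\R\omega$ with
$\langle q,\omega\rangle>0$. Let $dq$ denote its surface measure. Up to a null
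set, these hemispheres partition the unit sphere of $F$. In polar coordinates,
the uniform measure on that sphere is proportional to $h(q)\,dq\,d\omega$, where
\[
h(q)=\langle q,\omega\rangle^{\dim F-k-1}.
\]
Define $d\tau(U)=dU/h(p(U))$ and $\psi(U)=f(U\cdot Z_0)h(p(U))$, so that
$\psi\,d\tau=f(U\cdot Z_0)\,dU$.

For $p,q\in H_\omega$, let $R_{q,p}\in G_F$ be the plane rotation that takes $q$
to $p$ along the shorter arc. Consider pairs $(U,q)$ with $q$ in the same
hemisphere as $p=p(U)$. Up to a constant, the measure $d\tau(U)\,dq$ on such
pairs is $d\omega\,dp\,dq$ times the uniform law of $U$ on the coset
$\{U:Up=x\}$. Right multiplication by $R_{q,p}$ carries this uniform law to the
one on $\{U:Uq=x\}$. Therefore
\begin{equation}
(U,q)\mapsto(UR_{q,p},\,p)\label{eq:inv}
\end{equation}
is an involution that preserves $d\tau\,dq$.

\emph{Step 2: a mean value inequality.}
Let $U\in\mathcal B$ and $p=p(U)\in H_\omega$. The angle between $p$ and $\omega$
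is at most $\pi/6$. So the cap $\Gamma(p)$ of angular radius $\varphi$ about
$p$, in the unit sphere of $E_0\oplus\R\omega$, lies in $H_\omega$. Its points
come in pairs $q_\pm=p\cos t\pm v\sin t$, with $t\le\varphi$ and $v$ a unit
vector orthogonal to $p$. Since
$\langle v,\omega\rangle^2\le1-\langle p,\omega\rangle^2\le\langle p,\omega\rangle^2$,
\[
\langle q_+,\omega\rangle\langle q_-,\omega\rangle\ge\langle p,\omega\rangle^2\cos2t
\ge\langle p,\omega\rangle^2e^{-4t^2}.
\]
Thus $h(q_+)h(q_-)\ge e^{-4nt^2}h(p)^2$. The matrices $UR_{q_\pm,p}U^T$ are
mutually inverse plane rotations of angle $t$, and $U\cdot Z_0\in\Omega$. Hence
(\ref{eq:near}) gives
\[
\psi(UR_{q_+,p})\,\psi(UR_{q_-,p})\ge e^{-(2\kappa+4)n\varphi^2}\psi(U)^2\ge e^{-k}\psi(U)^2 .
\]
Let $\gamma_k$ be the volume of the unit ball of $\R^k$. The cap has measure at
least $\gamma_k\sin^k\varphi\ge\gamma_k(0.95\varphi)^k$. We bound the geometric
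mean by the arithmetic mean and average over the cap, which yields
\[
\psi(U)\le\frac{e^{k/2}}{\gamma_k(0.95\varphi)^k}\int_{\Gamma(p)}\psi(UR_{q,p})\,dq .
\]
Integrate over $\mathcal B$ and change variables by (\ref{eq:inv}). The result is
\begin{equation}
\int_{\mathcal B}\psi\,d\tau\le\frac{e^{k/2}}{\gamma_k(0.95\varphi)^k}
\int\psi(U')\,|\mathcal P(U')|\,d\tau(U').\label{eq:transport}
\end{equation}
Here $|\cdot|$ is surface measure, and $\mathcal P(U')$ is the set of points $p$
in the hemisphere of $q=p(U')$ that are within angle $\varphi$ of $q$ and
satisfy $U'R_{p,q}\in\mathcal B$.

\emph{Step 3: the set $\mathcal P(U')$ is small.}
If it is nonempty, fix $p_0\in\mathcal P(U')$ and put $U_0=U'R_{p_0,q}$. For any
$p\in\mathcal P(U')$, the matrix $U=U'R_{p,q}$ satisfies $p(U)=p$ and
$\|U-U_0\|\le2\varphi$. By (\ref{eq:bad}) for $U$, the point $Pp$ is within
distance $2\varphi\epsilon$ of $PU_0^T\cS$. By (\ref{eq:bad}) for $U_0$, the set
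$P\mathcal P(U')$ is then covered by at most $e^k$ balls of radius
$3\epsilon\varphi$. The projection $P$ is injective on the hemisphere, and its
Jacobian $\langle p,\omega\rangle$ is at least $1/2$ on $\mathcal P(U')$. So
\[
|\mathcal P(U')|\le2e^k\gamma_k(3\epsilon\varphi)^k .
\]
Substituting in (\ref{eq:transport}) proves (\ref{eq:orbit}), because
$2(3e^{3/2}/0.95)^k\le30^k$.
\end{IEEEproof}

Let $\cD=\{z:\|z\|_1\le4\sqrt K,\ \|z\|_2\le1\}$. For a subspace $E$ of
dimension $k$, let $\varrho(E)$ be the least radius for which $P_EB\cD$ is
covered by at most $e^k$ closed balls.

\begin{lem}\label{lem:cover}
Let $E$ be a fixed subspace of dimension $k\ge1$.
\begin{itemize}
\item[(a)] $w(P_EB\cD)\le10\sqrt{\mu_B(E)k\Lambda/n}$ and
$\varrho(E)\le c\sqrt{\mu_B(E)\Lambda/n}$.
\item[(b)] $\varrho(E)\le c\sqrt{K/k}$.
\item[(c)] Let $k\ge\log(4n)$ and $u>0$, and let $\Sigma$ be a uniform random
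permutation matrix. With probability at least $1-e^{-u}$,
$\varrho(\Sigma E)\le c\sqrt{\mu_I(E)(\Lambda+u)/n}$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Let $[\xi]$ be the Euclidean norm of the $K$ entries of $\xi$ of largest
modulus. All other entries are at most $[\xi]/\sqrt K$ in modulus, so
$\sup_{z\in\cD}\langle\xi,z\rangle\le5[\xi]$.

(a) The entries of $\xi=B^TP_Eg$ are centered Gaussian variables with variance
at most $v=\mu_B(E)k/n$. By Jensen's inequality,
\[
\exp\frac{\Ex[\xi]^2}{4vK}\le\frac1K\sum_i\Ex\exp\frac{\xi_i^2}{4v}\le\frac{\sqrt2\,n}K .
\]
Hence $\Ex[\xi]^2\le4v\Lambda$, which bounds the width. The bound on $\varrho$
follows from (F3).

(b) This is an entropy bound of the type in \cite{BP}; we prove it by Maurey's
sampling argument. Order the vectors $v_i=P_Eb_i$ by decreasing norm. As
$\sum_i\|v_i\|_2^2=k$, we have $\|v_i\|_2^2\le\min(1,k/i)$. For $j\ge1$, let
$\mathcal H_j$ be the convex hull of the points $\pm v_i$ with
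$(2^{j-1}-1)k<i\le(2^j-1)k$, omitting empty blocks. There are at most $2^jk$
such points, each of squared norm at most $2^{2-j}$. Moreover
$P_EB\cD\subset4\sqrt K\sum_j\mathcal H_j$.

Put $N_j=\lfloor\gamma k/j^3\rfloor$ with $\gamma>0$. If $N_j\ge1$, independent
sampling shows that every point of $\mathcal H_j$ is within
$(2^{2-j}/N_j)^{1/2}$ of an average of $N_j$ of the generating points. If
$N_j=0$, approximate by the origin. In both cases we obtain a cover of
$\mathcal H_j$ with radius $(2^{3-j}j^3/(\gamma k))^{1/2}$. The logarithm of its
size is at most
\[
\log\binom{2^jk+N_j}{N_j}\le\frac{\gamma k}{j^3}\log\left(e+\frac{e\,2^jj^3}\gamma\right).
\]
For a small absolute $\gamma$ these logarithms sum to at most $k$. The radii sum
to at most $c/\sqrt k$.

(c) Let $J$ be the projector onto the all-ones vector. The set
$P_{\Sigma E}B\cD$ is isometric to
\[
P_E\Sigma^TB\cD\subset P_EJ\Sigma^TB\cD+P_E(I-J)\Sigma^TB\cD .
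\]
The first summand lies in a segment of length two. It is covered by
$\lceil\sqrt n\rceil\le e^{k/2}$ balls of radius $n^{-1/2}$. The second has
width at most $5\,\Ex_g[B^T\Sigma y]$, where $y=(I-J)P_Eg$.

The entries of $y$ sum to zero and have variance at most $4v$, where
$v=\mu_I(E)k/n$. Put $M=n^{-1}\sum_i\exp(y_i^2/(16v))\ge1$ and $S=4\sqrt{vM}$.
Then $\Ex M\le\sqrt2$ and $\Ex S\le5\sqrt v$. By concavity,
$n^{-1}\sum_i\exp(y_i^2/S^2)\le M^{1/M}<2$. Given $g$, a uniformly chosen entry
of $y$ is centered, and is therefore $cS$-subgaussian \cite[Section 2.5]{V}.
Split a test vector into its positive and negative parts, and apply the
Cauchy--Schwarz inequality and (F4). This shows that $\Sigma y$, and hence
$B^T\Sigma y$, is $c_0S$-subgaussian given $g$, with $c_0$ absolute. Summing
(F1) over all sets of $K$ coordinates gives
\[
\Ex_\Sigma\exp\frac{[B^T\Sigma y]^2}{4c_0^2S^2}\le\binom nK2^{K/2}\le e^{2\Lambda}.
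\]
Average over $g$ with the weight $S/\Ex S$ and use Jensen's inequality:
\[
\Ex_\Sigma\exp\frac{(\Ex_g[B^T\Sigma y])^2}{4c_0^2(\Ex S)^2}\le e^{2\Lambda}.
\]
So with probability at least $1-e^{-u}$ the second summand has width at most
$c\sqrt{v(\Lambda+u)}$. Cover it by (F3) with $h=k/2$, and add the two covers.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:general}}\label{pf:general}

From now on $\epsilon=e^{-3}/30$. The following criterion is used for both
theorems.

\begin{prop}\label{prop:crit}
Let $Z$ be $(\kappa,\delta)$-isotropic on $F$, with $\ker O\subset F$ almost
surely. Let $E$ be admissible and $r\ge c\Lambda$. Then
\[
\Pr\left(\dim E\ge r,\ \varrho(E)\le\epsilon\varphi_r,\text{ and the system is not $K$-observable}\right)\le\delta+e^{-r}.
\]
\end{prop}
\begin{IEEEproof}
Let $\mathcal T$ be the set of unit vectors in $B\cD\cap F$. Lemma
\ref{lem:cover}(a), applied to the subspace $\R^n$, gives
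$w(\mathcal T)\le10\sqrt\Lambda$. By (F3), $\mathcal T$ has a deterministic
$\epsilon$-net $\mathcal N\subset\mathcal T$ with at most $e^r$ points. For
$x\in\mathcal N$ put
\[
\cS_x=\{x-y:\ y\in\mathcal T,\ \|x-y\|_2\le\epsilon\}.
\]
Suppose that the event occurs with $Z\in\Omega$ and $\dim E=k$. Some
$y\in\mathcal T$ lies in $\ker O$, and $P_Ey=0$ because $E\subset\cR$. For a net
point $x$ within $\epsilon$ of $y$ we get $P_Ex=P_E(x-y)\in P_E\cS_x$. Also
$P_E\cS_x\subset P_Ex-P_EB\cD$ is covered by at most $e^k$ balls of radius
$\epsilon\varphi_r\le\epsilon\varphi_k$. By Lemma \ref{lem:ball}, the probability
of the event is at most $\delta+e^r\sum_{k\ge r}e^{-3k}\le\delta+e^{-r}$.
\end{IEEEproof}

To prove Theorem \ref{thm:general}, take $F=\R^n$ and $E=\cR$. If $\rank O\ge r$
and $\mu_B(\cR)\le\mu$, then Lemma \ref{lem:cover}(a) and (b) give
\[
\varrho(\cR)\le c\min\left\{\sqrt{\mu\Lambda/n},\ \sqrt{K/r}\right\}.
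\]
This is at most $\epsilon\varphi_r$ when the constant in (\ref{eq:r}) is large
enough. Since $\Lambda\le2\sqrt{nK}$, condition (\ref{eq:r}) also gives
$r\ge c\Lambda$. Proposition \ref{prop:crit} now applies.\hfill$\diamond$

\subsection{Proof of Lemma \ref{lem:krylov}}\label{pf:krylov}

(i) We remove one column, as is common in proofs of eigenvector delocalization
(see \cite{RV}). Let $a_i=Ae_i$, and let $A_i$ be $A$ with this column replaced
by zero. For every $v$,
\[
A^Tv=A_i^Tv+\langle a_i,v\rangle e_i .
\]
By induction on the power of $A^T$, the space $\cK_{T-1}$ is contained in
\[
\mathcal L_i=\mathrm{span}\left\{(A_i^T)^tv:\ 0\le t\le T-2,\ v\in\cK_1+\R e_i\right\}.
\]
This space is independent of $a_i$ and has dimension at most $(T-1)(d+1)\le2N$.
Since $\|\Pi a_i\|_2\le\|P_{\mathcal L_i}a_i\|_2$, (F1) shows that (i) fails with
probability at most $ne^{-3N}\le e^{-N}$.

(ii) We use Arnoldi's process. For Gaussian matrices, the change of variables
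below is the familiar one behind tridiagonal models \cite{DE}. Let
$q_1,\dots,q_d$ be an orthonormal basis of $\cK_1$. Successively put
$w_j=A^Tq_j$, and let $q_{d+j}$ be the normalized component of $w_j$ orthogonal
to $q_1,\dots,q_{d+j-1}$. If that component vanishes, choose a unit vector
orthogonal to them by a fixed Borel rule. By Lemma \ref{lem:rank}, almost surely
$\dim\cK_t=td$ for $t\le T$. In that case the rule is not needed for $j\le N$,
and $q_1,\dots,q_{td}$ span $\cK_t$. The matrix $W$ with rows
$w_1^T,\dots,w_N^T$ then satisfies $W^TW=A^T\Pi A$.

The vectors $q_1,\dots,q_j$ are functions of $w_1,\dots,w_{j-1}$. Complete them
to an orthogonal matrix $Q_j$ that is a Borel function of $w_1,\dots,w_{j-1}$,
and put $Y_j=Q_j^TA$. The first $j$ rows of $Y_j$ are $w_1^T,\dots,w_j^T$. To
pass from $Y_j$ to $Y_{j+1}$, one keeps these rows and multiplies the remaining
block by an orthogonal matrix that depends only on them. By Fubini's theorem and
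induction, $A\mapsto Y_j$ is a bijection that preserves Lebesgue measure. Thus
$Y_j$ has density $Y\mapsto f(Q_jY)$, where $f$ is the $L$-smooth density of $A$
and $Q_j$ depends only on the first $j-1$ rows of $Y$.

Condition on all rows of $Y_j$ except the $j$th, and on the projection of $w_j$
onto the span of $w_1,\dots,w_{j-1}$. This fixes $Q_j$. The remaining component
$w_j^\perp$ therefore has an $L$-smooth conditional density on a space of
dimension $\ell=n-j+1\ge n/2$. A ball of radius $a$ in $\R^\ell$ has volume at
most $(2\pi ea^2/\ell)^{\ell/2}$. By (\ref{eq:smooth}),
\[
\Pr\left(\|w_j^\perp\|_2^2\le e^{-5}\ell/L\right)\le e^{-2\ell}\le e^{-n}.
\]
Combine this with (F2). Outside an event of probability
$(N+1)e^{-n}\le e^{-N}$,
\[
\det(WW^T)=\prod_{j=1}^N\|w_j^\perp\|_2^2\ge\left(\frac n{2e^5L}\right)^N,
\qquad\|W\|^2\le\|A\|^2\le c_0n,
\]
with $c_0$ absolute. Choose $\alpha\le c_0$ so that
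$\alpha^\eta c_0^{1-\eta}<1/(2e^5L)$. If more than $\eta N$ eigenvalues of
$WW^T$ were below $\alpha n$, the determinant would be at most
$(\alpha^\eta c_0^{1-\eta}n)^N$, a contradiction.\hfill$\diamond$

\subsection{Proof of Theorem \ref{thm:iid}}\label{pf:iid}

Dividing $A$ and $C$ by $\rho$ does not change $\cR$. We may thus take $\rho=1$,
with $L\rho^2$ in place of $L$. If $md\ge n$, then $\ker O=\{0\}$ almost surely
by Lemma \ref{lem:rank}. So assume that $\rank O=md<n$, and put $r=md/4$ and
$T=t_m+1$.

Let $F=\ker C$ in case (a) and $F=\R^n$ in case (b). In both cases
$\ker O\subset F$; in (a) this is because $t_1=0$. By (F2) and Lemma
\ref{lem:near} with $M=c\sqrt n$, the system is $(\kappa,2e^{-n})$-isotropic on
$F$ with $\kappa=c(1+L)$.

We first construct an admissible $E$ and a constant $\mu=\mu(L,\theta)$ such that
\begin{equation}
\Pr\left(\dim E\ge r,\ \mu_I(E)\le\mu\right)\ge1-2e^{-r}.\label{eq:goodE}
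\end{equation}
If $Td>n/2$, take $E=\cR\cap F$. Then $\dim E\ge md-d\ge r>n/(8\theta)$, so
$\mu_I(E)\le8\theta$.

If $Td\le n/2$, apply Lemma \ref{lem:krylov} with $\eta=1/(12\theta)$,
conditionally on $C$ in case (b). Here $r\le N\le\theta md$, and
$r\ge\log(4n)$ for $c_1$ large. Let $\mathcal G$ be the span of the eigenvectors
of $A^T\Pi A$ with eigenvalue at least $\alpha n$, and put
\[
E=\cR\cap\mathcal G\cap F .
\]
The action of $R\in G_F$ replaces $A^T\Pi A$ by $R(A^T\Pi A)R^T$, so $E$ is
admissible. Both $\cR$ and $\mathcal G\subset A^T\cK_{T-1}$ lie in $\cK_T$, which
has dimension at most $N+d$. On the event of Lemma \ref{lem:krylov}, the
codimension of $\mathcal G$ in $\cK_T$ is at most $d+\eta N$. The codimension of
$F$ in $\R^n$ is at most $d$. Since $m\ge3$,
\[
\dim E\ge md-2d-\eta N\ge\frac{md}3-\frac{md}{12}=r .
\]
Moreover $P_E\preceq P_{\mathcal G}\preceq A^T\Pi A/(\alpha n)$, and so
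\[
\|P_Ee_i\|_2^2\le\frac{\|\Pi Ae_i\|_2^2}{\alpha n}\le\frac{16N}{\alpha n}\le\frac{64\theta}\alpha\cdot\frac rn .
\]
This proves (\ref{eq:goodE}).

Next we bound $\varrho(E)$. Let $\gamma\in(0,1)$. We claim that, with probability
at least $1-2e^{-r}-e^{-\gamma r}$,
\begin{equation}
\dim E\ge r\quad\text{and}\quad\varrho(E)\le c\sqrt{\mu(\Lambda+\gamma r)/n}.
\label{eq:rho}
\end{equation}
In case (a) this follows from (\ref{eq:goodE}) and Lemma \ref{lem:cover}(a). In
case (b), let $\Sigma$ be a uniform permutation matrix independent of $Z$. The
entries of $Z$ are i.i.d., so $\Sigma\cdot Z$ has the law of $Z$, and $\Sigma E$
has the law of $E$. The claim follows from (\ref{eq:goodE}) and Lemma
\ref{lem:cover}(c) with $u=\gamma r$, applied conditionally on $Z$.

Choose $\gamma$ small and $c_1$ large, in terms of $\mu$ and $\kappa$ only, so
that the bound in (\ref{eq:rho}) is at most $\epsilon\varphi_r$. By Proposition
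\ref{prop:crit}, the system fails to be $K$-observable with probability at most
$3e^{-r}+e^{-\gamma r}+2e^{-n}\le6e^{-\gamma md/4}$. For $c_1$ large this is at
most $e^{-\gamma md/8}$.\hfill$\diamond$

\subsection{Proof of Corollary \ref{cor:times}}\label{pf:times}

As before, we may assume that $r=md=\rank O<n$. By (F2) and Lemma
\ref{lem:near}, the system is $(\kappa,2e^{-n})$-isotropic on $\R^n$, with
$\kappa$ depending only on the entry law. Let $\Theta$ be a diagonal matrix of
independent random signs, independent of $Z$.

In case (a), $\Theta\cdot Z$ has the law of $Z$, and $\Theta b_i$ is
$\sqrt{\beta/n}$-subgaussian. Lemma \ref{lem:sym} gives $\mu_B(\cR)\le16\beta$
outside an event of probability $e^{-2r}$.

In case (b), let $U$ be an orthogonal matrix of eigenvectors of $A$, and put
$R=U\Theta U^T$. Then $R\cdot Z=(A,CR^T)$ has the law of $Z$. Given $Z$, the
vector $R^Tb_i$ is $\|U^Tb_i\|_\infty$-subgaussian. By (F5) and a union bound
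over $i$, Lemma \ref{lem:sym} applies with $\beta=c_{D+1}\log n$ and
$\delta'=c_{D+1}n^{-D}$.

In both cases Theorem \ref{thm:general} with $\mu=16\beta$ completes the
proof.\hfill$\diamond$

\section{Concluding Remarks}\label{sec:end}

Rotational invariance is not needed to recover a $K$-sparse initial state from
order $K\log(en/K)$ outputs. It can be replaced by two weaker properties: near
isotropy under plane rotations, and a large admissible subspace of bounded
coherence in the row space. Smoothness gives the first, and independence of the
columns gives the second.

The results have limits. The smoothness assumption admits $\pm1$ entries with
any fixed amount of Gaussian noise added, but it excludes discrete and compactly
supported laws. For nonsymmetric i.i.d. systems with $B=I$ and observation times
of vanishing density, our unconditional bound is only of order $\sqrt{nK}$, from
Theorem \ref{thm:general}. The outputs are assumed noiseless, although Lemma
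\ref{lem:recovery} allows approximately sparse states. We have also not tried to
optimize the constants. Whether systems with independent entries have exactly
the Gaussian recovery threshold is a natural next question.

\begin{thebibliography}{99}
\bibitem{DY} W. Dai and S. Y\"uksel, ``Technical report: Observability of a
linear system under sparsity constraints,'' arXiv:1204.3097, 2012.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, ``The Gelfand
widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol. 26, 2010.
\bibitem{WSV} M. B. Wakin, B. M. Sanandaji, and T. L. Vincent, ``On the
observability of linear systems from random, compressive measurements,'' in
\emph{Proc. IEEE Conf. Decision and Control}, 2010.
\bibitem{SWV} B. M. Sanandaji, M. B. Wakin, and T. L. Vincent, ``Technical
report: Observability with random observations,'' arXiv:1211.4077, 2012.
\bibitem{JM18} G. Joseph and C. R. Murthy, ``On the observability of a linear
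system with a sparse initial state,'' \emph{IEEE Signal Process. Lett.},
vol. 25, pp. 994--998, 2018.
\bibitem{JM19} G. Joseph and C. R. Murthy, ``Measurement bounds for
observability of linear dynamical systems under sparsity constraints,''
\emph{IEEE Trans. Signal Process.}, vol. 67, pp. 1992--2006, 2019.
\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos
processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.},
vol. 67, 2014.
\bibitem{MRW} S. Mendelson, H. Rauhut, and R. Ward, ``Improved bounds for sparse
recovery from subsampled random convolutions,'' \emph{Ann. Appl. Probab.},
vol. 28, 2018.
\bibitem{AHT} E. Aigner-Horev, D. Hefetz, and M. Trushkin, ``Smoothed analysis
in compressed sensing,'' arXiv:2505.05188, 2025.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{JP} K. Joag-Dev and F. Proschan, ``Negative association of random
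variables with applications,'' \emph{Ann. Statist.}, vol. 11, 1983.
\bibitem{BL} L. Benigni and P. Lopatto, ``Optimal delocalization for generalized
Wigner matrices,'' \emph{Adv. Math.}, vol. 396, 2022; arXiv:2007.09585.
\bibitem{Pf} C.-E. Pfister, ``On the symmetry of the Gibbs states in two
dimensional lattice systems,'' \emph{Comm. Math. Phys.}, vol. 79, 1981.
\bibitem{BP} K. Ball and A. Pajor, ``The entropy of convex bodies with `few'
extreme points,'' in \emph{Geometry of Banach Spaces}, London Math. Soc. Lecture
Note Ser., vol. 158, 1990.
\bibitem{RV} M. Rudelson and R. Vershynin, ``Delocalization of eigenvectors of
random matrices with independent entries,'' \emph{Duke Math. J.}, vol. 164, 2015.
\bibitem{DE} I. Dumitriu and A. Edelman, ``Matrix models for beta ensembles,''
\emph{J. Math. Phys.}, vol. 43, 2002.
\end{thebibliography}

\end{document}
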